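\documentclass[11pt,a4paper]{article}

\usepackage{amsmath}
\usepackage{bm}
\usepackage{bbold}
\usepackage{amsthm}
\usepackage{hyperref}

\title{Lower bounds and optimal depth for closed-form complete solutions of tropical optimization problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}

\maketitle

\begin{abstract}
We study two optimization problems in max-plus algebra whose regular solutions were described by Krivulin as $\bm{x}=\bm{S}\bm{v}$, where $\bm{v}$ is a vector of parameters and $\bm{S}$ may have exponentially many columns. We ask how far this description can be shortened by nonlinear expressions. These are modeled by circuits that apply tropical sums, binary products and rational powers, including inversion, to parameters and to constants that depend on the data in any way. For both problems and every order $n\geq5$, we construct an integer matrix for which any circuit of size $s$ and depth $d$ that produces exactly the regular solutions has $s^{2^{d}}\geq2^{\lfloor(n-3)/2\rfloor}$. We then show that polynomial size is attained at depth $\log_{2}n+O(1)$ for all matrices without zero rows. For integer entries of at most $n$ bits and sizes above a fixed polynomial, we find the optimal worst-case depth up to an additive constant. The upper bounds follow from a criterion, in terms of sumsets, for the regular solutions of a two-sided tropical inequality to have a description of bounded depth and polynomial size. For the first problem, the criterion holds for all irreducible matrices.
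\end{abstract}

\section{Introduction}

Tropical optimization is concerned with extremal problems that are stated over idempotent semifields, most often over max-plus algebra \cite{Butkovic2010,Heidergott2006}. An attractive feature of the area is that many problems can be solved completely and in closed form: a short matrix expression runs through all solutions as a vector of parameters varies (see, e.g., \cite{Krivulin2015}). The purpose of this paper is to find the limits of solutions of this kind.

We examine the problems
\begin{equation*}
\text{minimize}\quad(\bm{A}\bm{x})^{-}\bm{x},
\qquad\qquad
\text{minimize}\quad\bm{x}^{-}\bm{A}\bm{x}\oplus(\bm{A}\bm{x})^{-}\bm{x},
\end{equation*}
where $\bm{A}$ is a max-plus matrix of order $n$ without zero rows, and the minus sign denotes conjugate transposition. Krivulin \cite{Krivulin2018} calls them the component and composite problems. He describes their regular solutions first by a family of Kleene stars, and then by a single expression $\bm{x}=\bm{S}\bm{v}$. The matrix $\bm{S}$ can be exponentially wide. This fact alone does not exclude a compact answer, since an expression may also conjugate the parameters, multiply them together, and raise them to powers.

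We allow all these operations, together with unlimited preprocessing of $\bm{A}$. A closed-form solution is taken to be a circuit, built from tropical sums of any number of terms, products of two factors and rational powers, whose range is the set of regular solutions. The results are as follows.
\begin{enumerate}
\item
For both problems, bounded depth forces size $2^{\Omega(n)}$ in the worst case. In particular, a matrix expression with a bounded number of operations must contain an exponentially large matrix. For the component problem, the bound survives small perturbations of the matrix and small errors in the description (Theorems~\ref{T-lower} and~\ref{T-robust}).
\item
Polynomial size is always attained at depth $\log_{2}n+O(1)$. For integer entries of modulus at most $2^{L}$, where $L\leq n$, and a size limit $s$ between a fixed power of $n$ and $2^{L}$, the optimal worst-case depth is $\log_{2}(L/\log_{2}s)+O(1)$ (Theorem~\ref{T-upper} and Corollary~\ref{C-depth}).
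\item
A class of inequalities $\bm{P}\bm{x}\leq\bm{Q}\bm{x}$ that have regular solutions can be solved in bounded depth and polynomial size if and only if certain numbers, read off each solution set, are sums of boundedly many elements of a set of polynomial size (Theorem~\ref{T-char}). This holds for the component problem with any irreducible matrix, even when $\bm{S}$ is exponentially wide (Theorem~\ref{T-irr}).
\end{enumerate}

Earlier work on these solution sets concerns linear descriptions. The component problem leads to tropical supereigenvectors, which are investigated in \cite{Wang2014,Sergeev2015,Butkovic2016,Wang2021}. Generators of general two-sided inequalities are counted in \cite{Allamigeon2011} and computed in \cite{Allamigeon2013,Krivulin2020}. By the third result, a large number of generators does not imply a lower bound of the kind proved here. Tropical rational parametrizations of polygonal lines by one parameter are considered in \cite{Grigoriev2019}.

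The lower bounds for tropical circuits in \cite{Jerrum1982,Jukna2015,Hertrich2026} deal with the evaluation of a prescribed function without inversion. In our setting, inversion is allowed and only the range is prescribed. Boolean circuits with a prescribed range are known as proof systems \cite{Beyersdorff2013,Krebs2013}. There, bounded depth with unbounded fan-in suffices for every language in NP, since the circuit can check a guessed witness and return a default value if the check fails. Our upper bound adapts this idea. Our lower bound shows that the Boolean fact has no tropical counterpart: the solutions are recognized by a single vector inequality, and yet cannot be produced in bounded depth and polynomial size. We know of no earlier lower bound for nonlinear parametrizations of these sets.

Section~\ref{S-prelim} fixes the notation and defines circuits, and Section~\ref{S-problems} recalls the known solutions. The lower bounds are proved in Section~\ref{S-lower}. Section~\ref{S-char} establishes the general criterion, which is applied to the two problems in Section~\ref{S-upper}. Section~\ref{S-concl} discusses the scope of the results.

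\section{Preliminary definitions and results}
\label{S-prelim}

\subsection{Max-plus algebra}

We work in the semifield $\mathbb{R}\cup\{-\infty\}$ with addition $\oplus=\max$, multiplication $+$, and zero $\mathbb{0}=-\infty$. Matrix sums and products are tropical, so that $(\bm{A}\bm{x})_{i}=\max_{j}(a_{ij}+x_{j})$. Conjugate transposition transposes a matrix or vector and negates its finite entries. \emph{Scalar expressions are written in ordinary arithmetic.} Accordingly, $\alpha+\bm{x}$ is obtained by adding $\alpha$ to all entries of $\bm{x}$, and $\tau\cdot\bm{v}$ is the ordinary multiple of $\bm{v}$.

The support of a vector is the set of indices of its finite entries. A vector is regular if all its entries are finite. The vector $\bm{x}|_{U}$ agrees with $\bm{x}$ on $U$, and equals $\mathbb{0}$ elsewhere. A matrix is row-regular if each row has a finite entry.

The graph of a square matrix $\bm{A}$ has an arc $i\to j$ of weight $a_{ij}$ for each finite entry. Paths and cycles do not repeat nodes. The matrix is irreducible if its graph is strongly connected, and its spectral radius $\lambda$ is the largest mean weight of a cycle. We often use the next fact, which follows by adding the inequalities along a cycle.

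\begin{lemma}
\label{L-cycle}
Let $U\ne\emptyset$, let $\bm{x}$ be finite on $U$, and let $\sigma\colon U\to U$ satisfy $x_{j}\leq a_{j\sigma(j)}+x_{\sigma(j)}$ for all $j\in U$. Then $\sigma$ has a cycle, all its cycles have nonnegative weight, and the inequalities along a cycle of weight $0$ are equalities.
\end{lemma}

\subsection{Vector inequalities}

The inequality $\bm{M}\bm{x}\leq\bm{x}$ has a regular solution if and only if $\bm{M}$ has no cycle of positive weight. In this case, the Kleene star $\bm{M}^{\ast}=\bm{I}\oplus\bm{M}\oplus\cdots\oplus\bm{M}^{n-1}$ satisfies $\bm{M}\bm{M}^{\ast}\leq\bm{M}^{\ast}$, and every solution satisfies $\bm{x}=\bm{M}^{\ast}\bm{x}$ \cite{Butkovic2010}.

Given $(m\times n)$-matrices $\bm{P}=(p_{rj})$ and $\bm{Q}=(q_{rj})$, consider the inequality
\begin{equation}
\bm{P}\bm{x}\leq\bm{Q}\bm{x}.
\label{I-PQ}
\end{equation}
Its solutions, regular or not, are closed under $\oplus$, under addition of scalars, and under limits in $[-\infty,\infty)^{n}$. We denote the set of regular solutions by $X$, always assume that $X\ne\emptyset$, and fix a vector $\bm{x}^{0}\in X$.

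\subsection{Circuits}

A \emph{circuit} is a finite sequence of gates. Each gate is one of the following:
\begin{itemize}
\item
a real parameter (there is at least one) or a real constant;
\item
the maximum of any nonempty set of earlier gates;
\item
the sum of two earlier gates;
\item
a rational multiple of an earlier gate.
\end{itemize}
The last three are the tropical sum, product and power. Differences and minima are obtained with the multiplier $-1$. The \emph{size} of a circuit is the number of gates, and its \emph{depth} is the largest number of operations in a chain of gates, each an argument of the next.

With $n$ gates chosen as outputs, a circuit defines a continuous map $\bm{F}=(F_{1},\ldots,F_{n})^{T}$ of the parameter vector $\bm{v}$. The circuit \emph{represents} $X$ if the range of $\bm{F}$ is $X$. Both the structure of the circuit and its constants may depend on the data in an arbitrary way.

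We assign to each gate a finite set of affine functions of $\bm{v}$, called its pieces. A parameter or constant is its own single piece. A maximum has all pieces of its arguments, a sum has all sums of one piece of each argument, and a multiple has the corresponding multiples. By induction, at every point each gate agrees with one of its pieces. Let $Z_{j}$ be the set of constant terms of the pieces of $F_{j}$.

For sets of reals, $Z-Z'$ is the set of differences, and $\Sigma_{k}D$ is the set of sums of $k$ elements of $D$, with repetitions allowed. The next count is of a type familiar from the theory of neural networks \cite{Telgarsky2016}.

\begin{lemma}
\label{L-pieces}
For a circuit of size $s$ and depth $d$, we have $|Z_{i}-Z_{j}|\leq s^{2^{d}}$ for all $i,j$. Moreover, all sets $Z_{j}$ lie in $\Sigma_{2^{d}}D$ for a set $D=-D$ that contains $0$ and has at most $2s^{d+1}$ elements.
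\end{lemma}
\begin{proof}
A gate of depth $0$ has one piece, and a gate of depth $1$ has at most $s$. If the arguments of a gate have at most $N\geq s$ pieces each, then the gate has at most $\max(sN,N^{2})=N^{2}$. Hence $|Z_{j}|\leq s^{2^{d-1}}$, which gives the first claim.

Let $D$ consist of the numbers $\pm cr_{1}\cdots r_{d}$, where $c$ is $0$ or a constant of the circuit, and each $r_{i}$ is $1$ or a multiplier of the circuit. Each factor has at most $s$ values. By induction on $t$, a constant term at a gate of depth at most $t$ is a sum of at most $2^{t}$ products $cr_{1}\cdots r_{t}$. This gives the second claim.
\end{proof}

\section{Tropical optimization problems}
\label{S-problems}

Let $\bm{A}$ be a row-regular matrix of order $n\geq2$. The component and composite problems ask for the regular vectors $\bm{x}$ that
\begin{align}
&\text{minimize}\quad(\bm{A}\bm{x})^{-}\bm{x},
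\label{P-1}
\\
&\text{minimize}\quad\bm{x}^{-}\bm{A}\bm{x}\oplus(\bm{A}\bm{x})^{-}\bm{x}.
\label{P-2}
\end{align}

Consider the strongly connected components of the graph of $\bm{A}$ that have no outgoing arcs. Let $\lambda_{1}$ be the least of their spectral radii, and put $\mu=\max(\lambda,-\lambda_{1})$. In our notation, the results of \cite{Krivulin2018} read as follows.

\begin{theorem}[Krivulin]
\label{T-known}
The minimum values in \eqref{P-1} and \eqref{P-2} are $-\lambda_{1}$ and $\mu$. The regular minimizers are the regular solutions of, respectively,
\begin{gather}
\lambda_{1}+\bm{x}\leq\bm{A}\bm{x},
\label{I-1}
\\
-\mu+\bm{x}\leq\bm{A}\bm{x}\leq\mu+\bm{x}.
\label{I-2}
\end{gather}
In each case, there is a matrix $\bm{S}$ such that these solutions are exactly the vectors $\bm{S}\bm{v}$ with regular $\bm{v}$.
\end{theorem}

Both \eqref{I-1} and \eqref{I-2} have the form \eqref{I-PQ} with $m\leq2n$, and we apply to the problems all terms introduced for \eqref{I-PQ}. The expression $\bm{S}\bm{v}$ is a circuit of depth $2$ that represents $X$.

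\section{Lower bounds for closed-form solutions}
\label{S-lower}

We first identify numbers that any representation must contain among its constant terms, and then construct matrices for which there are exponentially many such numbers.

\subsection{Rigid differences and supports}

A real $c$ is a \emph{rigid difference} for the indices $i,j$ if there is an open set $O\subseteq\mathbb{R}^{n}$ that meets $X$ and such that $x_{i}-x_{j}=c$ on $X\cap O$. A set of parameter vectors is \emph{solid} if it lies in the closure of its interior. The whole space is solid, and so is a box with nonempty interior.

\begin{lemma}
\label{L-rigid}
Let $x_{i}-x_{j}=c$ on $X\cap O$, where $O$ is open. If $V$ is solid, $\bm{F}(V)\subseteq X$, and $\bm{F}(V)$ meets $O$, then $c\in Z_{i}-Z_{j}$.
\end{lemma}
\begin{proof}
The open set $\bm{F}^{-1}(O)$ meets $V$, and hence meets the interior of $V$. Thus $F_{i}-F_{j}=c$ on a nonempty open set. This set is covered by the zero sets of the finitely many affine functions $\ell_{i}-\ell_{j}-c$, where $\ell_{i}$ and $\ell_{j}$ are pieces of $F_{i}$ and $F_{j}$. Finitely many hyperplanes cannot cover it, so one of these functions vanishes identically.
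\end{proof}

The second obstruction comes from the behavior of $X$ at infinity. A \emph{support of the inequality} is a nonempty set that is the support of some solution. A circuit \emph{$\varepsilon$-approximates} $X$ if every point of its range is within $\varepsilon$ of a point of $X$ in the maximum norm, and conversely. For $\varepsilon=0$, this means that it represents $X$. The proof below uses the device of deleting constants from a circuit (cf.~\cite{Hertrich2023}).

\begin{lemma}
\label{L-support}
Let a circuit $\varepsilon$-approximate $X$, and let $U$ be a support of \eqref{I-PQ}. Then there are a solution $\bm{h}$ with support $U$ and numbers $c_{j}\in Z_{j}$ such that $|h_{j}-c_{j}|\leq\varepsilon$ for all $j\in U$.
\end{lemma}
\begin{proof}
Replace all constant gates by $0$, and denote the new map by $\bm{F}^{\infty}$. By induction over the gates, $\bm{F}-\bm{F}^{\infty}$ is bounded, and $\bm{F}^{\infty}(\tau\cdot\bm{v})=\tau\cdot\bm{F}^{\infty}(\bm{v})$ for $\tau>0$. Fixing a maximal argument at every maximum gate defines a polyhedral cone on which $\bm{F}^{\infty}$ is linear. The range of $\bm{F}^{\infty}$ is therefore a finite union of polyhedral cones, and is closed.

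Let $\bm{g}$ be a solution with support $U$, and let $\bm{\chi}$ have the entries $0$ on $U$ and $-1$ elsewhere. For each $\tau>0$, the vector $\bm{g}\oplus(-\tau+\bm{x}^{0})$ belongs to $X$, and so is within $\varepsilon$ of some $\bm{F}(\bm{v}_{\tau})$. It follows that $\bm{F}^{\infty}(\tau^{-1}\cdot\bm{v}_{\tau})\to\bm{\chi}$ as $\tau\to\infty$. Since the range is closed, $\bm{F}^{\infty}(\bm{v})=\bm{\chi}$ for some $\bm{v}$.

Now $\bm{F}(\tau\cdot\bm{v})-\tau\cdot\bm{\chi}$ is bounded for $\tau>0$. If $j\notin U$, then $F_{j}(\tau\cdot\bm{v})\to-\infty$. If $j\in U$, then $F_{j}(\tau\cdot\bm{v})$ is bounded. For large $\tau$, it can only agree with a piece that is constant along this ray, and hence it lies in $Z_{j}$.

Take a sequence $\tau\to\infty$ along which $F_{j}(\tau\cdot\bm{v})$ has a fixed value $c_{j}\in Z_{j}$ for each $j\in U$, and choose points of $X$ within $\varepsilon$ of $\bm{F}(\tau\cdot\bm{v})$. A subsequence of these points converges in $[-\infty,\infty)^{n}$ to the required solution $\bm{h}$.
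\end{proof}

\subsection{Derivation of lower bounds}

The next result covers families of circuits, and thus also descriptions by families of Kleene stars.

\begin{theorem}
\label{T-lower}
Let $b\geq1$ and $n\geq2b+3$ be integers. For each of problems \eqref{P-1} and \eqref{P-2}, there is a row-regular matrix of order $n$, whose finite entries are integers of modulus less than $2^{b+3}$, with the following property. If $X$ is a union of $N$ sets $\bm{F}(V)$, each given by a solid set $V$ and a circuit of size at most $s$ and depth at most $d$, then
\begin{equation*}
Ns^{2^{d}}\geq2^{b}.
\end{equation*}
For problem \eqref{P-2}, all entries of the matrix are finite.
\end{theorem}
\begin{proof}
Label $2b+2$ indices as $0,1,\ldots,b$ and $0',1',\ldots,b'$, and call the other indices spare. For $I\subseteq\{1,\ldots,b\}$, denote the complement by $\bar{I}$, and put $w(I)=\sum_{j\in I}2^{j-1}$. With $W=2^{b}-1$, define $\bm{A}$ by
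\begin{equation}
\begin{gathered}
a_{ij}=a_{i'j'}=2^{j-1}\quad(0\leq i<j\leq b),
\\
a_{i0'}=0,\quad a_{i'0}=-W\quad(0\leq i\leq b),
\qquad
a_{tt}=0\quad(\text{$t$ spare}),
\end{gathered}
\label{E-A}
\end{equation}
with all other entries equal to $\mathbb{0}$. The nodes that are not spare form one strongly connected component, which has a cycle of weight $W>0$. Each spare node is an isolated loop of weight $0$. Hence $\lambda_{1}=0$, and \eqref{I-1} becomes $\bm{x}\leq\bm{A}\bm{x}$. This is the instance of \eqref{P-1}.

Next, form $\widetilde{\bm{A}}$ from $\bm{A}$ by giving the spare loops the weight $6W$ and replacing each $\mathbb{0}$ by $-3W$. As the instance of \eqref{P-2}, we take $\widetilde{\bm{A}}$ with $3W$ subtracted from all entries. The entries then lie in $[-6W,3W]$, and the value $3W$ occurs on the diagonal. Therefore $\lambda_{1}=\lambda=\mu=3W$, and \eqref{I-2} becomes
\begin{equation*}
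\bm{x}\leq\widetilde{\bm{A}}\bm{x}\leq6W+\bm{x}.
\end{equation*}

We show that, in both instances, each $w(I)$ is a rigid difference for the indices $0,0'$. Put
\begin{equation*}
U_{I}=\{0\}\cup I\cup\{0'\}\cup\{j':j\in\bar{I}\}.
\end{equation*}
Let $C_{I}$ be the cycle that visits $0$, the nodes of $I$ in increasing order, $0'$, and then the nodes $j'$ with $j\in\bar{I}$ in increasing order. Its weight is $w(I)+w(\bar{I})-W=0$. Any other cycle of $\bm{A}$ inside $U_{I}$ is obtained from $C_{I}$ by skipping nodes different from $0$ and $0'$, and has weight at most $-1$. A cycle of $\widetilde{\bm{A}}$ inside $U_{I}$ that uses a new arc has weight at most $W-3W$. Thus, for both matrices, $C_{I}$ is the only cycle inside $U_{I}$ with nonnegative weight.

Consider the open set
\begin{equation*}
O_{I}=\{\bm{x}\in\mathbb{R}^{n}:\ \widetilde{a}_{jl}+x_{l}<x_{j}\ \text{for all $j\in U_{I}$, $l\notin U_{I}$}\}.
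\end{equation*}
Let $\bm{x}\in O_{I}$ be a solution of either instance. Since $\bm{A}\leq\widetilde{\bm{A}}$, the maximum in each row $j\in U_{I}$ of the corresponding matrix product is attained at some $\sigma(j)\in U_{I}$. By Lemma~\ref{L-cycle}, $\sigma$ follows $C_{I}$, and all inequalities along $C_{I}$ are equalities. Adding those from $0$ to $0'$ gives $x_{0}-x_{0'}=w(I)$.

To see that $O_{I}$ meets $X$, define a vector $\bm{x}^{I}$ by
\begin{align*}
x_{j}&=w(\{l\in I:l>j\}),&&j\in\{0\}\cup I;
\\
x_{j'}&=-w(\{l\in\bar{I}:l\leq j\}),&&j\in\{0\}\cup\bar{I};
\\
x_{l}&=-3W,&&l\notin U_{I}.
\end{align*}
The entries on $U_{I}$ lie in $[-W,W]$, and $x_{j}=a_{jl}+x_{l}$ on every arc $j\to l$ of $C_{I}$. A row of $\bm{x}\leq\bm{A}\bm{x}$ outside $U_{I}$ holds because of an arc to $0$ or $0'$, or of a spare loop. Hence $\bm{x}^{I}\leq\bm{A}\bm{x}^{I}\leq\widetilde{\bm{A}}\bm{x}^{I}$. The inequality $\widetilde{a}_{jl}+x_{l}\leq6W+x_{j}$ is an equality on the spare loops. On the other arcs, its left side is at most $2W$ and its right side is at least $3W$. Finally, for $j\in U_{I}$ and $l\notin U_{I}$, we have $\widetilde{a}_{jl}+x_{l}\leq-2W<x_{j}$. Thus $\bm{x}^{I}\in X\cap O_{I}$ in both instances.

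The vector $\bm{x}^{I}$ lies in one of the sets $\bm{F}(V)$. By Lemma~\ref{L-rigid}, $w(I)$ belongs to the set $Z_{0}-Z_{0'}$ of the corresponding circuit. The $2^{b}$ numbers $w(I)$ are distinct, and Lemma~\ref{L-pieces} completes the proof.
\end{proof}

\begin{example}
Let $b=1$ and $n=5$. List the spare index first, followed by $0,1,0',1'$. Then
\begin{equation*}
\bm{A}
=
\left(
\begin{array}{crccc}
0&\mathbb{0}&\mathbb{0}&\mathbb{0}&\mathbb{0}
\\
\mathbb{0}&\mathbb{0}&1&0&\mathbb{0}
\\
\mathbb{0}&\mathbb{0}&\mathbb{0}&0&\mathbb{0}
\\
\mathbb{0}&-1&\mathbb{0}&\mathbb{0}&1
\\
\mathbb{0}&-1&\mathbb{0}&\mathbb{0}&\mathbb{0}
\end{array}
\right),
\quad
\bm{x}^{\emptyset}
=
\left(
\begin{array}{r}
-3\\0\\-3\\0\\-1
\end{array}
\right),
\quad
\bm{x}^{\{1\}}
=
\left(
\begin{array}{r}
-3\\1\\0\\0\\-3
\end{array}
\right).
\end{equation*}
Near $\bm{x}^{\emptyset}$, the solutions of \eqref{P-1} satisfy $x_{0}\leq x_{0'}\leq1+x_{1'}\leq x_{0}$. Near $\bm{x}^{\{1\}}$, they satisfy $x_{0}\leq1+x_{1}\leq1+x_{0'}\leq x_{0}$. The solution set thus has flat parts in the parallel hyperplanes $x_{0}-x_{0'}=0$ and $x_{0}-x_{0'}=1$.
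\qed
\end{example}

We now restate the bound in matrix language. A \emph{matrix expression} is built from constant matrices and matrices of real parameters by tropical addition, matrix and scalar multiplication, trace, transposition, conjugate transposition and entrywise rational powers. Its \emph{length} is the number of additions, multiplications and traces, where a repeated subexpression is counted each time it occurs. Matrices computed from $\bm{A}$ alone, such as Kleene stars, are constants.

\begin{corollary}
For the instances of Theorem~\ref{T-lower}, let $X$ be the range of a matrix expression of length $\ell$ whose matrices have at most $R\geq2$ rows and columns. Then $R^{2\ell}\geq2^{b}$.
\end{corollary}
\begin{proof}
Each entry of a subexpression is either identically $\mathbb{0}$ or always finite. After the former are deleted, the entrywise formulas form a circuit. An entry of a subexpression of length $\ell$ has at most $R^{\ell}$ pieces. Indeed, for arguments of lengths $\ell_{1}$ and $\ell_{2}$, addition gives at most $R^{\ell_{1}}+R^{\ell_{2}}$ pieces, multiplication at most $R^{\ell_{1}+\ell_{2}+1}$, and trace at most $R^{\ell_{1}+1}$. The other operations do not increase the count. Hence $2^{b}\leq|Z_{0}-Z_{0'}|\leq R^{2\ell}$.
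\end{proof}

The proof of Theorem~\ref{T-lower} uses cycles of weight exactly $0$. For the component problem, neither this coincidence nor an exact description is needed.

\begin{theorem}
\label{T-robust}
Increase each finite entry in \eqref{E-A}, except the spare loops, by an arbitrary number from $[0,1/(4b+4))$. If a circuit of size $s$ and depth $d$ $(1/8)$-approximates the set $X$ of problem \eqref{P-1} with the resulting matrix, then $s^{2^{d}}\geq2^{b}$.
\end{theorem}
\begin{proof}
We still have $\lambda_{1}=0$, and $\bm{x}^{I}|_{U_{I}}$ is a solution, so that $U_{I}$ is a support. Since $|U_{I}|=b+2$, every cycle inside $U_{I}$ other than $C_{I}$ has at most $b+1$ arcs, and its weight remains negative. By Lemma~\ref{L-cycle}, any solution $\bm{h}$ with support $U_{I}$ satisfies $h_{j}\leq a_{jl}+h_{l}$ on all arcs of $C_{I}$.

The parts of $C_{I}$ from $0$ to $0'$ and from $0'$ to $0$ have at most $b+1$ arcs each. Their weights are thus less than $w(I)+1/4$ and $-w(I)+1/4$, which gives $|h_{0}-h_{0'}-w(I)|<1/4$. By Lemma~\ref{L-support}, the set $Z_{0}-Z_{0'}$ has an element at distance less than $1/2$ from each of the $2^{b}$ integers $w(I)$. These elements are distinct, and Lemma~\ref{L-pieces} applies.
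\end{proof}

\section{Closed-form solution of two-sided inequalities}
\label{S-char}

We now show that rigid differences and supports are the only obstructions. Call a set $Z\subseteq\mathbb{R}$ \emph{sufficient} for \eqref{I-PQ} if
\begin{itemize}
\item
$Z$ contains all rigid differences (including $0$, for $i=j$), and
\item
every support of \eqref{I-PQ} is the support of a solution whose finite entries lie in $Z$.
\end{itemize}
Let $\beta_{k}$ be the least cardinality of a set $D$ for which $\Sigma_{k}D$ is sufficient. The solutions of \eqref{I-PQ} are finitely generated \cite{Butkovic2010}, so $X$ has a representation $\bm{S}\bm{v}$, and $\beta_{k}$ is finite by Lemmas~\ref{L-rigid} and~\ref{L-support}. All constants implied by $O(1)$ below are absolute.

\begin{theorem}
\label{T-char}
For any inequality \eqref{I-PQ} with a regular solution, the following statements hold:
\begin{enumerate}
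\item
If a circuit of size $s$ and depth $d$ represents $X$, then $\beta_{k}\leq2s^{d+1}$ for $k=2^{d+1}$.
\item
For every integer $k\geq1$, the set $X$ is represented by a circuit of depth at most $\log_{2}k+O(1)$ and size at most $k\beta_{k}(m+n)^{O(1)}$.
\end{enumerate}
Consequently, a class of such inequalities has representations of bounded depth and polynomial size if and only if $\beta_{k}$ is polynomially bounded on the class for some fixed $k$.
\end{theorem}

The first statement follows from Lemmas~\ref{L-pieces}, \ref{L-rigid} and~\ref{L-support} with $\varepsilon=0$. The rest of the section proves the second. We fix a set $D$ of cardinality $\beta_{k}$ such that $Z=\Sigma_{k}D$ is sufficient. The difficulty is that the entries of the generators of $X$ need not lie in $Z$. The circuit will read them from its parameters and correct them when they are wrong.

\subsection{Description of generators}

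As in the sparsification method of \cite{Krivulin2018,Krivulin2020}, we select one entry in each row of $\bm{Q}$ by a map $\sigma\colon\{1,\ldots,m\}\to\{1,\ldots,n\}$. Given a set $U$ of indices, call a pair $(r,j)$ \emph{active} if $j\in U$ and $p_{rj}$ is finite. The map $\sigma$ is \emph{admissible} for $U$ if, for every active pair $(r,j)$, we have $\sigma(r)\in U$ and $q_{r\sigma(r)}$ is finite. The \emph{slack} of an active pair at a vector $\bm{y}$, finite on $U$, is
\begin{equation*}
\Delta_{rj}(\bm{y})=q_{r\sigma(r)}+y_{\sigma(r)}-p_{rj}-y_{j}.
\end{equation*}
The vector $\bm{y}|_{U}$ solves \eqref{I-PQ} if and only if all slacks are nonnegative for some admissible $\sigma$.

Suppose that each $j\in U$ also has a label $e_{j}\in\{1,\ldots,n\}$. An active pair is \emph{level}, \emph{ascending} or \emph{descending} according as $e_{\sigma(r)}$ is equal to, greater than or less than $e_{j}$. A \emph{certificate} of a solution $\bm{g}$ with support $U$ consists of an admissible $\sigma$, labels $e_{j}$, offsets $o_{j}\in Z$ and reals $u_{1},\ldots,u_{n}$ such that
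\begin{equation*}
g_{j}=u_{e_{j}}+o_{j},\qquad j\in U,
\end{equation*}
all slacks at $\bm{g}$ are nonnegative, and those of descending pairs are positive.

\begin{lemma}
\label{L-cert}
There is a finite set $\mathcal{G}$ of solutions with certificates such that every $\bm{x}\in X$ can be written as $\bigoplus_{i=1}^{n}(\alpha_{i}+\bm{g}^{i})$ with $\alpha_{i}\in\mathbb{R}$ and $\bm{g}^{i}\in\mathcal{G}$.
\end{lemma}
\begin{proof}
For each $\sigma$ admissible for $\{1,\ldots,n\}$, let $X_{\sigma}$ be the closed polyhedron of regular vectors with nonnegative slacks. These polyhedra have union $X$. Keep a subfamily with the same union that is minimal under inclusion. Each retained $X_{\sigma}$ has a point that lies in no other retained polyhedron, and $X$ coincides with $X_{\sigma}$ near this point. Hence every difference $x_{j}-x_{l}$ that is constant on $X_{\sigma}$ is rigid.

A retained $X_{\sigma}$ is the set of regular solutions of $\bm{M}\bm{x}\leq\bm{x}$, where the $(l,j)$ entry of $\bm{M}$ is the maximum of $p_{rj}-q_{rl}$ over all $r$ with $\sigma(r)=l$ and finite $p_{rj}$. Each $\bm{x}\in X_{\sigma}$ equals $\bm{M}^{\ast}\bm{x}$. It remains to find a certificate for every column $\bm{g}$ of $\bm{M}^{\ast}$.

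Since $\bm{M}\bm{g}\leq\bm{g}$, the map $\sigma$ is admissible for the support $U$ of $\bm{g}$, and all slacks at $\bm{g}$ are nonnegative. Form a graph on $U$ with an arc $j\to\sigma(r)$ for each active pair whose slack at $\bm{g}$ is $0$. Number its strongly connected components so that the number never decreases along an arc, and let $e_{j}$ be the number of the component of $j$. Then descending pairs have positive slack.

The sum of the slacks along a cycle of this graph does not depend on the vector, and is $0$ at $\bm{g}$. Therefore all these slacks vanish on $X_{\sigma}$. It follows that $x_{j}-x_{l}=g_{j}-g_{l}$ on $X_{\sigma}$ whenever $e_{j}=e_{l}$, and so $g_{j}-g_{l}\in Z$. We take as $u_{a}$ the entry of $\bm{g}$ at one node of component $a$, or $0$ if there is no such component, and put $o_{j}=g_{j}-u_{e_{j}}$.
\end{proof}

Fix one certificate for each $\bm{g}\in\mathcal{G}$. Choose $R_{0}\geq0$ and $\gamma>0$ such that, in these certificates, $|u_{a}|\leq R_{0}$ for all $a$, and all descending slacks are at least $\gamma$.

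\subsection{Construction of the circuit}

\begin{proof}[Proof of Theorem~\ref{T-char}, statement 2]
A \emph{guess} $\xi=(\xi_{t})$ is a list of the following discrete items:
\begin{itemize}
\item
labels $e_{1},\ldots,e_{n}\in\{0,\ldots,n\}$, which define the set $U=\{j:e_{j}>0\}$;
\item
the values of two maps $\sigma,\sigma'\colon\{1,\ldots,m\}\to\{1,\ldots,n\}$;
\item
for each $j$, two lists of $k$ elements of $D$, with sums denoted by $o_{j}$ and $h_{j}$.
\end{itemize}
The guess is \emph{valid} if both maps are admissible for $U$, the level slacks for $\sigma$ are nonnegative at $\bm{o}$, and all slacks for $\sigma'$ are nonnegative at $\bm{h}$. In this case, $\bm{h}|_{U}$ is a solution.

\medskip
\emph{Step 1: reading and checking a guess.}
Introduce a parameter $v_{ta}$ for each item $t$ and each of its possible values $a$, and form the gates
\begin{equation*}
z_{ta}=\max\Bigl(0,\ v_{ta}-\max\bigl(0,\max_{a'\ne a}v_{ta'}\bigr)\Bigr),
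\qquad
\tau=\min_{t}\max_{a}z_{ta}.
\end{equation*}
For each $t$, at most one $z_{ta}$ is positive. If $\tau>0$, exactly one is, and this defines a guess. If $\tau=0$, we associate a fixed arbitrary guess with the parameters. Every guess occurs with every value $\tau>0$: it suffices to give this value to the selected parameters, and the value $0$ to the others.

For a condition $E$ on the guess, its \emph{signal} $[E]$ is $\tau$ if $E$ holds, and $0$ otherwise. For all parameter values, $[\xi_{t}=a]=\min(z_{ta},\tau)$. The signals of a conjunction, a disjunction and a negation are given by a minimum, a maximum and $\tau-[E]$.

Next, we obtain the signal of an inequality $q_{rl}+o_{l}-p_{rj}-o_{j}\geq0$, where $r,j,l$ are fixed and $q_{rl},p_{rj}$ are finite. We use the standard replacement of reals by integers with the same sign pattern (cf.~\cite{Frank1987}). Let $\Lambda$ consist of $D$ and the finite entries of $\bm{P}$ and $\bm{Q}$. There is a map $\varphi\colon\Lambda\to\mathbb{Z}$ that, applied termwise, preserves the sign of every difference of two sums of $k+1$ elements of $\Lambda$. Indeed, this requirement is a finite system of homogeneous linear equations and strict inequalities with integer coefficients. The identity map is a real solution, so there is a rational solution, and hence an integer one. By adding a constant, we make $\varphi$ nonnegative.

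For an item with values in $D$, we have $\max_{a}\varphi(a)[\xi_{t}=a]=\varphi(\xi_{t})\tau$. A balanced tree of sums thus yields $J\tau$, where $J$ is an integer with the same sign as $q_{rl}+o_{l}-p_{rj}-o_{j}$. The required signal is $\min(\tau,\max(0,J\tau+\tau))$. The inequalities for $\bm{h}$ are treated in the same way.

Validity is a conjunction, over the triples $(r,j,l)$, of conditions on $e_{j}$, $e_{l}$, $\sigma(r)$, $\sigma'(r)$ and these inequalities. Its signal is therefore computed in depth $\log_{2}k+O(1)$.

\medskip
\emph{Step 2: selection among bounded values.}
Let gates $f_{i}$ satisfy $|f_{i}|\leq R$ for all parameter values, and let $E_{i}$ be conditions at least one of which holds for every guess. The gate
\begin{equation}
\max_{i}\min(f_{i},[E_{i}]-R)
\label{E-select}
\end{equation}
always lies in $[-R,R]$. When $\tau\geq2R$, it equals the maximum of those $f_{i}$ for which $E_{i}$ holds. Conditional minima are obtained by changing signs.

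We use \eqref{E-select} finitely many times below. Hence all gates of the next step are bounded, and there is $\tau_{0}>0$ such that they have the stated values whenever the guess is valid and $\tau\geq\tau_{0}$.

\medskip
\emph{Step 3: correction of the real parameters.}
With new parameters $v'_{1},\ldots,v'_{n}$, put $u_{a}=\max(-R_{0},\min(R_{0},v'_{a}))$, and let $u_{0}=0$. Compute $o_{j}$ and $h_{j}$ by selecting their summands and adding them in balanced trees. With slacks taken for $\sigma$, compute successively
\begin{align*}
y_{j}&=u_{e_{j}}+o_{j},
&
\delta&=\max\Bigl(0,\max_{(r,j)\ \text{active}}\bigl(-\Delta_{rj}(\bm{y})\bigr)\Bigr),
\\
y'_{j}&=y_{j}+e_{j}\delta,
&
\eta&=\min\Bigl(\gamma,\min_{(r,j)\ \text{descending}}\Delta_{rj}(\bm{y}')\Bigr).
\end{align*}
Here $u_{e_{j}}$ and $e_{j}\delta$ are selected according to the value of $e_{j}$. The slacks are selected from the expressions for all triples $(r,j,l)$ with finite $p_{rj}$ and $q_{rl}$, under conditions on $e_{j}$, $e_{l}$ and $\sigma(r)$. The signals of these conditions have bounded depth.

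Take a positive integer $K$ such that the gates satisfy $|y'_{j}-h_{j}|\leq K\gamma$ for all $j$ and all parameter values, and put
\begin{equation*}
w_{j}=\max\bigl(h_{j},\ y'_{j}+K(2\eta-\gamma)\bigr).
\end{equation*}

We claim that $\bm{w}|_{U}$ is a solution whenever the guess is valid and $\tau\geq\tau_{0}$. A level pair has the same slack at $\bm{y}'$ as at $\bm{o}$, which is nonnegative. An ascending pair has $\Delta_{rj}(\bm{y}')\geq\Delta_{rj}(\bm{y})+\delta\geq0$. If $\eta\geq0$, the descending slacks are nonnegative too. Then $\bm{y}'|_{U}$ is a solution, and so is its tropical combination $\bm{w}|_{U}$ with $\bm{h}|_{U}$. If $\eta<0$, the choice of $K$ gives $\bm{w}=\bm{h}$. This proves the claim.

Now let $\bm{g}\in\mathcal{G}$ have support $U$. Take $\sigma$, the labels and offsets on $U$, and the numbers $v'_{a}=u_{a}$ from its certificate, and put $e_{j}=0$ outside $U$. Since $Z$ is sufficient, $\bm{h}$ and $\sigma'$ can be chosen to make the guess valid. For $\tau\geq\tau_{0}$, we then have $\bm{y}|_{U}=\bm{g}$, $\delta=0$ and $\eta=\gamma$, so that $\bm{w}|_{U}=K\gamma+\bm{g}$.

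\medskip
\emph{Step 4: assembly.}
Choose a constant $T$ such that $w_{j}+\tau_{0}-T\leq x^{0}_{j}$ for all $j$ and all parameter values, and define
\begin{equation*}
f_{j}=\max\bigl(x^{0}_{j},\ w_{j}+[\text{$\xi$ is valid and $e_{j}>0$}]-T\bigr).
\end{equation*}
If the guess is not valid or $\tau<\tau_{0}$, then $\bm{f}=\bm{x}^{0}$. Otherwise, $\bm{f}=\bm{x}^{0}\oplus(\tau-T+\bm{w}|_{U})$. By Step~3, the range of $\bm{f}$ lies in $X$, and contains $\bm{x}^{0}\oplus(\alpha+\bm{g})$ for all $\bm{g}\in\mathcal{G}$ and $\alpha\geq\tau_{0}-T+K\gamma$.

Take $n$ copies of $\bm{f}$ with disjoint sets of parameters, and one more parameter $v_{0}$. The range of
\begin{equation*}
\bm{F}=v_{0}+(\bm{f}^{1}\oplus\cdots\oplus\bm{f}^{n})
\end{equation*}
lies in $X$. Conversely, write $\bm{x}\in X$ as in Lemma~\ref{L-cert}. If $v_{0}$ is sufficiently negative, then $v_{0}+\bm{x}^{0}\leq\bm{x}$, and each $\bm{f}^{i}$ can take the value $\bm{x}^{0}\oplus(\alpha_{i}-v_{0}+\bm{g}^{i})$. These values give $\bm{F}=\bm{x}$. Hence $\bm{F}$ represents $X$.

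The signal of validity is used only in Step~4. A chain of gates therefore passes through at most one tree of sums, and through a bounded number of other gates. This gives depth $\log_{2}k+O(1)$. A guess has $2nk$ items with $|D|$ values and $n+2m$ items with at most $n+1$ values, and there are at most $mn^{2}$ triples $(r,j,l)$. The size is thus at most $k|D|(m+n)^{O(1)}$.
\end{proof}

\section{Closed-form solution of the optimization problems}
\label{S-upper}

We return to problems \eqref{P-1} and \eqref{P-2}, and estimate $\beta_{k}$ for them.

\subsection{Arbitrary matrices}

Put $\theta=\lambda_{1}$ for \eqref{P-1}, and $\theta=\mu$ for \eqref{P-2}. Call a path in the graph of $\bm{A}$ \emph{heaviest} if no path with the same first node, last node and set of nodes has a larger weight. Paths without arcs are included, with weight $0$. Every subpath of a heaviest path is heaviest, since otherwise its inner nodes could be reordered to gain weight.

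Let $G$ be the set of numbers $\omega+z\theta$, where $\omega$ is the weight of a heaviest path and $z$ is an integer with $|z|\leq n$. The next proof uses the graph of tight constraints, as do the extremality criteria in \cite{Allamigeon2013,Sergeev2015}.

\begin{lemma}
\label{L-paths}
For both problems, the set $G-G$ is sufficient.
\end{lemma}
\begin{proof}
Fix $\bm{x}\in X$ and an index $i$. The solutions $\bm{g}\leq\bm{x}$ of \eqref{I-1} or \eqref{I-2} with $g_{i}=x_{i}$ form a compact subset of $[-\infty,\infty)^{n}$. Choose one that minimizes $\sum_{j}\exp g_{j}$, and let $U$ be its support.

Call $j\in U$ tight if one of the inequalities in row $j$ is an equality. Then $(\bm{A}\bm{g})_{j}=\theta_{j}+g_{j}$ with $\theta_{j}=\pm\theta$. Form a graph on $U$ with an arc $j\to l$ whenever $j$ is tight and $a_{jl}+g_{l}=(\bm{A}\bm{g})_{j}$. Take a node $t$ that is reachable from $i$ and lies in a strongly connected component without outgoing arcs. Let $U'$ be the set of nodes from which $t$ is reachable, so that $i,t\in U'$.

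Decrease the entries of $\bm{g}$ on $U\setminus U'$ by a small $\varepsilon>0$. A tight node in $U'$ has an arc into $U'$, so both sides of its row are unchanged. A tight node outside $U'$ has no such arc, so both sides decrease by $\varepsilon$. The other rows in $U$ remain strict, and the rows outside $U$ remain valid. The new vector is thus a solution, and minimality gives $U'=U$.

For $j\in U$, take a path from $j$ to $t$ in this graph. Its weight is $g_{j}-g_{t}+\sum_{l}\theta_{l}$, where $l$ runs over its nodes other than $t$. Each such node satisfies $a_{ll'}\leq\theta_{l}+g_{l}-g_{l'}$ for all $l'\in U$, so the path is heaviest. Hence $g_{j}-g_{t}\in G$.

The vector $\bm{x}$ is the tropical sum of the vectors $\bm{g}$ obtained for $i=1,\ldots,n$. Let $\bm{S}$ have as columns all solutions with nonempty support whose finite entries lie in $G$. Since unused columns can be given very negative coefficients, $X$ is the set of vectors $\bm{S}\bm{v}$ with regular $\bm{v}$. This circuit has $Z_{j}\subseteq G$ for all $j$. As $0\in G$, the result follows from Lemmas~\ref{L-rigid} and~\ref{L-support}.
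\end{proof}

\begin{theorem}
\label{T-upper}
Let $\bm{A}$ be a row-regular matrix of order $n\geq2$, and let $k$ be an integer with $1\leq k\leq n$. For each of problems \eqref{P-1} and \eqref{P-2}, the set $X$ is represented by a circuit of depth at most $\log_{2}k+O(1)$ and size at most
\begin{equation*}
n^{O(1)}(3k)^{n/k}.
\end{equation*}
In particular, $k=n$ gives polynomial size. If the finite entries of $\bm{A}$ are integers of modulus at most $2^{L}$, where $L\geq0$, then size $n^{O(1)}2^{L/k}$ is also attained within the same depth bound.
\end{theorem}
\begin{proof}
A heaviest path splits into $k$ heaviest subpaths with at most $n/k$ inner nodes each. The weight of such a subpath is determined by its ends and its set of inner nodes. The number of these weights is therefore at most
\begin{equation*}
n^{2}\sum_{i\leq n/k}\binom{n}{i}\leq n^{2}(3k)^{n/k}.
\end{equation*}
Let $D$ consist of the numbers $\pm(\omega+z\theta)$, where $\omega$ is one of these weights and $|z|\leq n$. Then $G-G\subseteq\Sigma_{2k}D$, and so $\beta_{2k}\leq2(2n+1)n^{2}(3k)^{n/k}$.

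In the integer case, $\theta$ is a cycle mean up to sign. Hence $|\theta|\leq2^{L}$, and $\theta$ has a denominator $\nu\leq n$. Each element of $G-G$ is of the form $z/\nu$ with an integer $|z|\leq4n^{2}2^{L}$. Write $|z|$ with $k$ digits in the base $B=\lceil(4n^{2}2^{L}+1)^{1/k}\rceil$. The set of numbers $\pm aB^{i}/\nu$ with integers $0\leq a<B$ and $0\leq i<k$ shows that $\beta_{k}\leq2kB$.

In both cases, it remains to apply Theorem~\ref{T-char}.
\end{proof}

We can now compare the upper and lower bounds. For either problem, let $d(n,s)$ be the least depth that suffices to represent $X$ with at most $s$ gates for every row-regular matrix of order $n$. Define $d(n,L,s)$ in the same way for the matrices whose finite entries are integers of modulus at most $2^{L}$.

\begin{corollary}
\label{C-depth}
There is an absolute constant $c$ such that the following statements hold for both problems and all $n\geq2$:
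\begin{enumerate}
\item
If $L\leq n$ is an integer and $n^{c}\leq s\leq2^{L}$, then
\begin{equation*}
d(n,L,s)=\log_{2}\frac{L}{\log_{2}s}+O(1).
\end{equation*}
\item
If $n^{c}\leq s\leq2^{n/4}$ and $\kappa=n/\log_{2}s$, then
\begin{equation*}
\log_{2}\kappa-O(1)\leq d(n,s)\leq\log_{2}\kappa+\log_{2}\log_{2}\kappa+O(1).
\end{equation*}
\end{enumerate}
\end{corollary}
\begin{proof}
Take $c\geq12$ so large that the factors $n^{O(1)}$ in Theorem~\ref{T-upper} are at most $n^{c/2}\leq\sqrt{s}$.

In the first statement, $L\geq12$. Theorem~\ref{T-lower} with $b=\lfloor(L-3)/2\rfloor\geq L/3$ and $N=1$ gives $2^{d}\log_{2}s\geq L/3$. For the upper bound, take $k=\lceil2L/\log_{2}s\rceil\leq n$, so that $2^{L/k}\leq\sqrt{s}$.

The lower bound in the second statement follows from the first with $L=n$. For the upper bound, take $k=\min(n,\lceil8\kappa\log_{2}\kappa\rceil)$. If $k=n$, then $(3k)^{n/k}=3n\leq\sqrt{s}$. Otherwise, we use that $\log_{2}(3k)/k$ decreases in $k$, and that $24\log_{2}\kappa\leq\kappa^{3}$ for $\kappa\geq4$. These give $\log_{2}(3k)/k\leq1/(2\kappa)$, and again $(3k)^{n/k}\leq\sqrt{s}$.
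\end{proof}

\subsection{Irreducible matrices}

The matrix used in Theorem~\ref{T-lower} for the composite problem is irreducible. For the component problem, no irreducible matrix can serve this purpose.

\begin{theorem}
\label{T-irr}
Let $\bm{A}$ be a row-regular matrix of order $n\geq2$ with $\lambda_{1}=\lambda$, for instance an irreducible matrix. Then problem \eqref{P-1} has $\beta_{2}\leq2n^{2}+1$, and $X$ is represented by a circuit of depth $O(1)$ and size $n^{O(1)}$.
\end{theorem}
\begin{proof}
Subtracting $\lambda$ from all entries, we assume that $\lambda_{1}=\lambda=0$. There is then a regular $\bm{y}$ with $\bm{A}\bm{y}\leq\bm{y}$. Let $K$ be the maximum of $y_{j}-y_{l}-a_{jl}$ over the finite entries of $\bm{A}$. Let $H$ be the set of numbers $y_{j}-Kt$, where $1\leq j\leq n$ and $t=0,\ldots,n-1$.

Given a solution $\bm{g}$ of \eqref{I-1} with support $U\ne\emptyset$, choose $\sigma\colon U\to U$ such that $\bm{g}$ satisfies
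\begin{equation}
x_{j}\leq a_{j\sigma(j)}+x_{\sigma(j)},\qquad j\in U.
\label{I-sigma}
\end{equation}
The cycles of $\sigma$ have nonnegative weight, whereas $a_{jl}\leq y_{j}-y_{l}$ for all $j,l$. Hence $a_{jl}=y_{j}-y_{l}$ on the arcs of these cycles. Let $t_{j}$ be the number of steps that $\sigma$ takes from $j$ to a cycle. Put $h_{j}=y_{j}-Kt_{j}$ for $j\in U$, and $h_{j}=\mathbb{0}$ otherwise. Then $\bm{h}$ satisfies \eqref{I-sigma}: on the cycles by the above equalities, and elsewhere by the choice of $K$. Thus $\bm{h}$ is a solution with support $U$ and finite entries in $H$.

Suppose now that $\bm{g}\in X$, and that $x_{i}-x_{j}=c$ for all $\bm{x}\in X$ near $\bm{g}$. The ordinary segment from $\bm{g}$ to $\bm{h}$ satisfies \eqref{I-sigma}, and so lies in $X$. The affine function $x_{i}-x_{j}$ equals $c$ on an initial part of the segment, and therefore $c=h_{i}-h_{j}$.

It follows that $\Sigma_{2}D$ is sufficient for $D=H\cup(-H)\cup\{0\}$, and Theorem~\ref{T-char} applies.
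\end{proof}

\begin{example}
Arrange $n=2b$ nodes, where $b\geq2$, in $b$ pairs around a circle. Join both nodes of each pair to both nodes of the next pair by arcs of weight $0$. The matrix is irreducible, with $\lambda=0$, and the supports of \eqref{I-1} are the sets that meet every pair.

If $X$ is given by $\bm{S}\bm{v}$, then, by passing to limits, the columns of $\bm{S}$ are solutions and generate all solutions. Each of the $2^{n/2}$ minimal supports must therefore be the support of a column. In contrast, Theorem~\ref{T-irr} gives a nonlinear representation of bounded depth and polynomial size.
\qed
\end{example}

\section{Conclusions}
\label{S-concl}

We have examined how much the complete solutions of \cite{Krivulin2018} can be shortened, in max-plus algebra, by expressions that are nonlinear in the parameters. At bounded depth, exponential size cannot be avoided for either problem, whereas logarithmic depth brings the size down to a polynomial. For any two-sided inequality with a regular solution, what decides the matter at bounded depth is the additive structure of its rigid differences and of the solutions on its supports.

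The lower bounds rely on the continuity of circuits and on products having two factors. They do not cover discontinuous tests, equality constraints on the parameters, or Kleene stars of parameter-dependent matrices counted as single operations. Some restriction of the last kind is necessary. If products of any number of factors were single gates, the trees of sums in Section~\ref{S-char} would collapse, and both problems would have solutions of bounded depth and polynomial size. The upper bounds count gates only, and are not proposed as a numerical method.

For arbitrary real matrices, the bounds in Corollary~\ref{C-depth} still differ by $\log_{2}\log_{2}\kappa$, and we have not closed this gap. It would also be of interest to know whether Theorem~\ref{T-irr} remains true when inversion is the only power allowed.

\end{document}
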